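# A Short Proof of an Attitude Consensus Criterion for Spacecraft Formations, with Corrected Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nair and Subbarao stated a frequency domain criterion for attitude consensus of feedback-linearized spacecraft with time-varying communication delays. It assumes a rooted spanning tree and a lower bound on the damping gain. We prove the criterion, exactly as stated, in a few lines. The proof shows that its delay inequality can hold only when all delays vanish. Under the same gain condition, a short energy argument then gives an explicit positive delay bound for every strongly connected topology. If the Laplacian is also normal with respect to the stationary weights, the original formula is valid with its zero eigenvalue left out. A positive bound is obtained for spanning-tree topologies when one delay between roots stays bounded away from zero. Counterexamples show that neither this last assumption nor normality can simply be dropped.

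## INTRODUCTION

Spacecraft that align their attitudes over a network know their own states at once, but learn those of their neighbours late. After feedback linearization, this is a consensus problem for double integrators with delayed coupling.

Ren and Atkins [2] give a sufficient damping gain for the problem without delays, and Yu, Chen and Cao [3] determine the exact threshold. Seuret, Dimarogonas and Johansson [4] treat a constant communication delay by linear matrix inequalities. Abdessameud, Polushin and Tayebi [5] handle irregular delays with a different, dynamic controller, and explain why a nonzero final velocity obstructs agreement in position.

Nair and Subbarao [1] allow a separate time-varying delay on each link. Their main result, Theorem 2 of [1], bounds the delays in terms of Laplacian eigenvalues. Its argument combines the small-gain theorem, the gain condition of [2], a delay estimate from [6] and a resolvent formula attributed to [7]. That argument has two gaps. The nominal system has poles at the origin, and the resolvent formula is one for a matrix in Jordan form, which does not survive a general change of basis.

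This paper proves the theorem without any of those four tools (Lemma 1 and Theorem 1). The proof is short for two reasons. The stated delay inequality forces zero delay, and the substitution $w=1+\gamma\lambda$ reduces the remaining stability question to the sign of $\operatorname{Re}(w+1/w)$.

Since the criterion was meant to admit positive delays, we also prove versions that do. Theorem 2 covers strongly connected topologies. Theorem 3 covers spanning trees when one delay between roots is bounded away from zero. The obvious repair of [1], omitting the zero eigenvalue, is correct for strongly connected topologies with a normal Laplacian (Corollary 1). The examples at the end show that it is false in general.

## PROBLEM FORMULATION

### Feedback Linearization

Let $\sigma_i\in\mathbb R^3$ be the Modified Rodrigues Parameters of spacecraft $i$, for $i=1,\dots,N$ with $N\ge2$. As in [1], the torque is chosen so as to prescribe $\ddot\sigma_i$. The closed loop, Eq. (9) of [1], consists of three identical systems, one for each component. Write $x_i$ for one component of $\sigma_i$, fix a gain $\gamma>0$, and put $z=x+\gamma\dot x$. Then

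$$\ddot x_i(t)=-z_i(t)+\sum_k a_{ik}\,z_k\big(t-\tau_{ik}(t)\big),\qquad 0\le\tau_{ik}(t)\le\tau_0. \tag{1}$$

Here $a_{ik}\ge0$ is the weight of the link from $k$ to $i$. As in the proof in [1], the rows of $\mathcal A=[a_{ik}]$ sum to one and the Laplacian is $L=I-\mathcal A$. The initial history is continuous. The delays need only be measurable, so the derivative bounds of [1] are not used.

Define

$$\Delta_{ik}(t)=z_k(t)-z_k(t-\tau_{ik}(t)),\qquad \Delta_i=\sum_k a_{ik}\Delta_{ik}.$$

Then Eq. (1) reads

$$\ddot x=-Lz-\Delta. \tag{2}$$

### Consensus of the Formation

Consensus means that $x_i-x_k\to0$ and $\dot x_i-\dot x_k\to0$ for all $i,k$ and every solution. Equivalently, $x$ and $\dot x$ tend to zero modulo the vector $\mathbf 1$ of ones. Since $L\mathbf 1=0$, the Laplacian induces a map $\tilde L$ on $\mathbb R^N/\mathbb R\mathbf 1$.

A *root* is a spacecraft from which every other can be reached along links. The topology has a rooted spanning tree exactly when a root exists.

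### The Criterion

The gain condition of [1, 2] is

$$\operatorname{Re}\mu<-2/\gamma^2\quad\text{for every nonzero eigenvalue }\mu\text{ of }-L. \tag{G}$$

It is written there with the expression $|\mu|\cos\big(\frac\pi2-\tan^{-1}\frac{-\operatorname{Re}\mu}{\operatorname{Im}\mu}\big)$, which equals $-\operatorname{Re}\mu$ when the angle is taken in $(0,\pi)$.

For a linear map $K$, let

$$M_K=\begin{bmatrix}0&I\\-K&-\gamma K\end{bmatrix}.$$

The delay-free system matrix, called $\mathbf A_0+\mathbf A_\gamma$ in [1], is $M_L\otimes I_3$. Its eigenvalues are $\lambda=\frac12\big(\gamma\mu\pm\sqrt{\gamma^2\mu^2+4\mu}\big)$, where $\mu$ runs over the eigenvalues of $-L$. Let $p_\lambda$ be the multiplicity of $\lambda$. With $j=\sqrt{-1}$, the delay condition of [1] is

$$\tau_0<\frac1{(1+\gamma)\,\omega\, r(\omega)}\quad\text{for all }\omega>0,\qquad r(\omega)=\max_\lambda\sum_{\ell=1}^{p_\lambda}|j\omega-\lambda|^{-\ell}. \tag{D}$$

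We write (D\*) for the weaker condition in which $r$ is replaced by $r_*$, the maximum over $\lambda\ne0$ only.

## STABILITY ANALYSIS

### The Criterion as Stated

**Lemma 1.**

(a) *If a root exists, then $\tilde L$ is invertible. Its eigenvalues are therefore the nonzero eigenvalues of $L$.*

(b) *If every eigenvalue $\mu$ of $-K$ has $\operatorname{Re}\mu<-2/\gamma^2$, then every eigenvalue $\lambda$ of $M_K$ has $\operatorname{Re}\lambda<-1/\gamma$.*

*Proof.* (a) Let $Lu=c\mathbf 1$ with $u$ real. The row of a largest entry of $u$ gives $c\ge0$, and the row of a smallest entry gives $c\le0$. Hence $u=\mathcal Au$. If $u_i$ is maximal, so is every $u_k$ with $a_{ik}>0$. Following links backwards, a root carries the maximum. It likewise carries the minimum, so $u$ is constant.

(b) An eigenvector of $M_K$ has the form $(u,\lambda u)$ with $\lambda^2u=-wKu$, where $w=1+\gamma\lambda$. Here $w\ne0$, since $w$ and $\lambda$ cannot both vanish. So $\mu=\lambda^2/w$ is an eigenvalue of $-K$, and

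$$w+\frac1w=2+\gamma^2\mu.$$

The right side has negative real part. The real parts of $w$ and $1/w$ have the same sign, so $\operatorname{Re}w<0$. ∎

**Theorem 1** (Theorem 2 of [1]). *If the topology has a rooted spanning tree and (G) and (D) hold, then the formation achieves consensus.*

*Proof.* The matrix $M_L$ maps $(0,\mathbf 1)\mapsto(\mathbf 1,0)\mapsto0$. Thus $0$ is an eigenvalue of $M_L\otimes I_3$ with $p_0\ge2$, and $r(\omega)\ge\omega^{-2}$. Condition (D) gives $\tau_0<\omega/(1+\gamma)$ for every $\omega>0$, so $\tau_0=0$ and $\Delta=0$. Modulo $\mathbf 1$, the state $y=(x,\dot x)$ then satisfies $\dot y=M_{\tilde L}y$. By Lemma 1, $y\to0$. ∎

The inequality $p_0\ge2$ holds whether multiplicity means algebraic multiplicity, geometric multiplicity or Jordan block size. From here on we use algebraic multiplicity, so $p_\lambda\ge3$ for all $\lambda$.

### Positive Delays

Let $\|f\|_T$ denote the $L_2$ norm on $[0,T]$. The letter $C$ denotes constants that may depend on the solution but not on $T$. We start the clock $\tau_0$ later, so that $z$ is locally Lipschitz and Eq. (2) holds almost everywhere on $[-\tau_0,\infty)$.

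For a real map $K$ on an inner product space, define

$$H_K(s)=s(1+\gamma s)\big(s^2I+(1+\gamma s)K\big)^{-1},\qquad \kappa(K)=\sup_{\omega>0}\|H_K(j\omega)\|.$$

**Lemma 2.** *Let $K$ be as in Lemma 1(b). Suppose $\ddot\xi=-K\zeta+f$, where $\zeta=\xi+\gamma\dot\xi$ and $f$ is locally square integrable. Then $\kappa(K)<\infty$ and*

$$\|\dot\zeta\|_T\le\kappa(K)\|f\|_T+C.$$

*If $f\in L_2$, then $\xi$ and $\dot\xi$ lie in $L_2$ and tend to zero.*

*Proof.* By Lemma 1(b), the free response decays exponentially. The forced response of $\dot\zeta$ is causal and has the proper, stable transfer function $H_K$. Plancherel's theorem, applied to $f$ truncated at $T$, gives the inequality. The forced state is the convolution of $f$ with an exponentially decaying kernel, which gives the last claim. ∎

Now let the topology be strongly connected. Its stationary weights are the numbers $\pi_i>0$ with $\sum_i\pi_i=1$ and $\pi^T\mathcal A=\pi^T$. Put

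$$\bar u=\sum_i\pi_iu_i,\qquad \tilde u=u-\bar u\mathbf 1,\qquad |u|^2=\sum_i\pi_iu_i^2=\bar u^2+|\tilde u|^2.$$

We identify $\tilde L$ with the restriction of $L$ to $\{u:\bar u=0\}$. Norms and normality refer to this weighted inner product. In terms of the mean velocity $m=\dot{\bar x}$, Eq. (2) splits into

$$\dot m=-\bar\Delta,\qquad \ddot{\tilde x}=-\tilde L\tilde z-\tilde\Delta. \tag{3}$$

The first equation is a pure integrator, so it has no finite gain. The next lemma shows that the delays act on it as damping. The estimate is the Cauchy–Schwarz bound behind [6], applied after subtracting $m(t)$. Related estimates are used in teleoperation [8].

**Lemma 3.** *Let $\tau_0>0$, and put $\bar\tau=\sum_{i,k}\pi_ia_{ik}\tau_{ik}$ and $f_\theta(t)=\dot z(t-\theta)-m(t)\mathbf 1$. For almost every $t\ge0$,*

$$\frac{|\Delta|^2}{\tau_0}+\frac{d}{dt}m^2+\bar\tau m^2\le\int_0^{\tau_0}|f_\theta|^2\,d\theta. \tag{4}$$

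*Proof.* Fix $t$, and write $\tau=\tau_{ik}(t)$ and $m=m(t)$. If $\tau>0$, Cauchy–Schwarz on $[0,\tau]$ gives

$$\int_0^{\tau_0}\big(\dot z_k(t-\theta)-m\big)^2d\theta\ \ge\ \frac{(\Delta_{ik}-\tau m)^2}{\tau}\ \ge\ \frac{\Delta_{ik}^2}{\tau_0}-2m\Delta_{ik}+\tau m^2.$$

If $\tau=0$, the last expression is zero, so the outer inequality still holds. Multiply by $\pi_ia_{ik}$ and sum over $i,k$. The result follows from $\sum_i\pi_ia_{ik}=\pi_k$, from $\sum_ka_{ik}\Delta_{ik}^2\ge\Delta_i^2$, and from $\bar\Delta=-\dot m$. ∎

**Theorem 2.** *If the topology is strongly connected, (G) holds, and*

$$\tau_0\,\beta<1,\qquad\text{where }\beta=\max\{\kappa(\tilde L),\ \gamma+\tau_0\}, \tag{5}$$

*then the formation achieves consensus. Condition (5) holds for all sufficiently small $\tau_0>0$.*

*Proof.* The case $\tau_0=0$ follows from Lemma 1, so let $\tau_0>0$. By Eq. (3), the two orthogonal parts of $f_\theta$ are

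$$\bar f_\theta(t)=\int_0^\theta\bar\Delta(t-\eta)\,d\eta-\gamma\bar\Delta(t-\theta),\qquad \tilde f_\theta(t)=\dot{\tilde z}(t-\theta).$$

The triangle inequality and Lemma 2 give, uniformly for $0\le\theta\le\tau_0$,

$$\|\bar f_\theta\|_T\le(\gamma+\tau_0)\|\bar\Delta\|_T+C,\qquad \|\tilde f_\theta\|_T\le\kappa(\tilde L)\|\tilde\Delta\|_T+C.$$

Hence $\|f_\theta\|_T\le\beta\|\Delta\|_T+C$. Integrating (4) over $[0,T]$ yields

$$\|\Delta\|_T^2+\tau_0\int_0^T\bar\tau m^2\,dt\le\tau_0m(0)^2+\tau_0^2\big(\beta\|\Delta\|_T+C\big)^2. \tag{6}$$

Since $\tau_0\beta<1$, the norm $\|\Delta\|_T$ is bounded in $T$. So $\Delta\in L_2$, and Lemma 2 gives $\tilde x,\dot{\tilde x}\to0$. The last assertion holds because $\kappa(\tilde L)$ is finite. ∎

Theorem 2 contains two valid forms of the bound sought in [1].

**Corollary 1.** *Let the topology be strongly connected and let (G) hold. Each of the following implies consensus.*

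(a) *Condition (D) holds with $r(\omega)$ replaced by $\|(j\omega I-M_{\tilde L})^{-1}\|$.*

(b) *$L$ is normal and (D\*) holds.*

*Proof.* Let $b(\omega)$ be the resolvent norm in case (a), and $r_*(\omega)$ in case (b). In both cases $\omega b(\omega)\to1$ as $\omega\to\infty$. Hence $\tau_0(1+\gamma)\le1$, so $\tau_0<1$ and $\tau_0(\gamma+\tau_0)<1$. It remains to prove

$$\|H_{\tilde L}(j\omega)\|\le\sqrt{1+\gamma^2}\;\omega\, b(\omega),$$

for then $\tau_0\kappa(\tilde L)\le\sqrt{1+\gamma^2}/(1+\gamma)<1$.

In case (a), this follows from $H_{\tilde L}(s)=s\,[I\ \ \gamma I]\,(sI-M_{\tilde L})^{-1}[0\ \ I]^T$.

In case (b), $H_{\tilde L}(s)$ is normal. Its eigenvalues are $s(1+\gamma s)/\big((s-\lambda_1)(s-\lambda_2)\big)$, where $\lambda_1,\lambda_2$ are the two roots belonging to a nonzero $\mu$. Since $(1+\gamma\lambda_1)(1+\gamma\lambda_2)=1$, we may assume $|1+\gamma\lambda_1|\le1$. Then $|1+\gamma s|\le1+\gamma|s-\lambda_1|$. With $s=j\omega$ and $d=\min_i|s-\lambda_i|$, the eigenvalue has modulus at most $\omega(\gamma d^{-1}+d^{-2})$. Finally, $d^{-1}+d^{-2}\le r_*(\omega)$ because $p_\lambda\ge2$. ∎

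Case (b) includes directed rings and connected undirected graphs with degree-normalized weights.

### Formations with Followers

Suppose there is a rooted spanning tree but the topology is not strongly connected. Let $R$ be the set of roots and $F$ the set of remaining spacecraft. The roots form a strongly connected formation that receives nothing from $F$.

Let $L_R$ and $L_F=I-\mathcal A_F$ be the diagonal blocks of $L$. Every follower is reached from $R$, so the row sums of $\mathcal A_F^N$ are less than one. Therefore $L_F$ is invertible, and $\rho^T=\mathbf 1^T\sum_{n\ge0}\mathcal A_F^n$ is positive and satisfies $\rho^T\mathcal A_F\le\rho^T$. We use the norm $|u|^2=\sum_i\rho_iu_i^2$ on $\mathbb R^F$.

**Theorem 3.** *In this setting, assume (G), condition (5) for $L_R$, and $\tau_0\kappa(L_F)<1$. If the delay on some link between roots is bounded below by a positive constant, then the formation achieves consensus.*

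*Proof.* The eigenvalues of $\tilde L_R$ and $L_F$ are nonzero eigenvalues of $L$, so Lemma 2 applies to both. Apply the proof of Theorem 2 to $R$, with bars denoting averages over $R$. The roots reach consensus and $\Delta_R\in L_2$. Since $\bar\tau$ is bounded below, (6) also gives $m\in L_2$. Hence $\tilde z_R$, $\dot{\bar z}$ and $\dot z_R$ lie in $L_2$.

Put $\xi=x_F-\bar x\mathbf 1$ and $\zeta=\xi+\gamma\dot\xi$. Then

$$\ddot\xi=-L_F\zeta-\Delta_F+\big(\mathcal A_{FR}\tilde z_R+\bar\Delta\mathbf 1\big),$$

and the term in parentheses lies in $L_2$. Since $\dot z_F=\dot\zeta+\dot{\bar z}\mathbf 1$, Lemma 2 gives $\|\dot z_F\|_T\le\kappa(L_F)\|\Delta_F\|_T+C$.

By Cauchy–Schwarz,

$$\Delta_i(t)^2\le\tau_0\sum_ka_{ik}\int_0^{\tau_0}\dot z_k(t-\theta)^2\,d\theta.$$

Multiply by $\rho_i$, sum over $i\in F$ and integrate. Using $\rho^T\mathcal A_F\le\rho^T$ and $\dot z_R\in L_2$, we obtain $\|\Delta_F\|_T\le\tau_0\|\dot z_F\|_T+C$. As $\tau_0\kappa(L_F)<1$, it follows that $\Delta_F\in L_2$. Lemma 2 now gives $\xi,\dot\xi\to0$. ∎

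## EXAMPLES

### A Spanning Tree Alone Admits No Positive Bound

Take any topology with followers and any $h>0$. Put delay $h$ on every link into $F$, and no delay on the other links. Then

$$x_R=t\mathbf 1,\qquad x_F=t\mathbf 1-hL_F^{-1}\mathbf 1$$

solves Eq. (2), since $(Lz)_F=-h\mathbf 1$ and $\Delta_F=h\mathbf 1$. The followers lag forever, which is the obstruction discussed in [5].

For these topologies, then, no positive upper bound on the delays can by itself guarantee consensus. In particular, Theorem 1 is false with (D\*) in place of (D), and the last hypothesis of Theorem 3 cannot be dropped.

### The Four-Spacecraft Formation

The simulation in [1] uses $\gamma=5$, the ring $1\to2\to3\to1$, and the link $2\to4$. The ring is normal, with nonzero Laplacian eigenvalues $\nu=(3\pm j\sqrt3)/2$. The follower block has eigenvalue $\nu=1$.

For $s=j\omega$, write

$$H_\nu(s)=\gamma\,\frac{\gamma s}{\gamma s+c},\qquad c=\gamma^2\nu-\frac{\gamma s}{1+\gamma s}.$$

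The distance from $-\gamma s$ to the line $\mathbb Rc$ is $\gamma\omega\operatorname{Re}c/|c|$, so $|H_\nu|\le\gamma|c|/\operatorname{Re}c$. The fraction subtracted in $c$ has real part in $[0,1]$ and imaginary part in $[-\frac12,\frac12]$. This gives $|\operatorname{Im}c|<0.61\operatorname{Re}c$ for all three eigenvalues, so both values of $\kappa$ are below $6$.

Theorem 3 therefore guarantees consensus for $\tau_0\le1/6$ s, provided one ring delay is bounded away from zero. Letting $\omega\to\infty$ shows that even (D\*) requires $\tau_0\le1/6$ s. The value $9.6346$ s reported in [1] does not follow from either condition.

### Normality Cannot Be Dropped

**Proposition 1.** *For every $\gamma>\sqrt2$ there is a strongly connected topology without self-loops, with constant delays, that satisfies (G) and (D\*) but does not achieve consensus.*

The construction uses the "winning streak" Markov chain [9] and the accumulation of zeros familiar from [10].

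*Proof.* Fix $h>0$, to be chosen at the end. For constant delays and $\operatorname{Re}s>0$, the function $z=e^{st}u$ gives a solution of Eq. (1) exactly when

$$u_i=g(s)\sum_ka_{ik}e^{-s\tau_{ik}}u_k,\qquad g(s)=\frac{1+\gamma s}{s^2+\gamma s+1}. \tag{7}$$

Since $g(j)=1-j/\gamma$, we can choose $s_0$ near $j$ with $\operatorname{Re}s_0>0$, $|g(s_0)|>1$, $g(s_0)\notin\mathbb R$ and $g'(s_0)\ne0$. Put $q=1/|g(s_0)|$.

*An unstable chain.* On the nodes $0,\dots,n$, let node $i$ give weight $q$ to node $\min(i+1,n)$ and weight $1-q$ to node $0$. Call this matrix $B$. Modulo $\mathbf 1$ it acts as $q$ times a nilpotent shift, so its eigenvalues are $1$, which is simple, and $0$.

Delay only the link from $0$ to $n$, by $h$. For $s$ near $s_0$, set

$$u_i=c+c(e^{-sh}-1)(qg)^{n-i},\qquad c=\frac{(1-q)g}{1-qg}.$$

This vector solves (7) provided $u_0=1$, that is, provided

$$(qg(s))^n=\Phi(s):=\frac{g(s)-1}{(1-q)\,g(s)\,(1-e^{-sh})}.$$

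The function $\Phi$ is analytic and nonzero near $s_0$. Pass to a subsequence along which $(qg(s_0))^n\to\alpha$, where $|\alpha|=1$, and put $s=s_0+w/n$. Then $(qg)^n-\Phi$ converges locally uniformly in $w$ to

$$\alpha\, e^{wg'(s_0)/g(s_0)}-\Phi(s_0).$$

This limit is nonconstant and has a zero. By Hurwitz's theorem, for some $n$ Eq. (7) has a nonzero solution with $\operatorname{Re}s>0$. Fix this $n$.

*Removing self-loops and repeated eigenvalues.* Let $P$ be the matrix of a cyclic permutation of all $2n+2$ nodes, and set

$$\mathcal A=(1-\varepsilon)\begin{bmatrix}0&B\\B&0\end{bmatrix}+\varepsilon P.$$

Put delay $h$ on the two copies of the delayed link, and no delay elsewhere. For $0<\varepsilon<1$, this topology is strongly connected and has no self-loops. For all sufficiently small $\varepsilon>0$, three further facts hold.

- The eigenvalues of $\mathcal A$ are simple. Indeed, their discriminant is a polynomial in $\varepsilon$ that is nonzero at $\varepsilon=1$.
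- The nonzero eigenvalues of $L$ are close to $1$ or $2$, so (G) holds.
- Eq. (7) has a nonzero solution with $\operatorname{Re}s>0$. At $\varepsilon=0$ the vector $(u,u)$ is one. The determinant of (7) is analytic in the right half-plane and tends to $1$ as $s\to+\infty$, so its zero persists by Hurwitz's theorem.

This solution vector is not constant, since an undelayed row of (7) would then give $g(s)=1$, that is, $s=0$. So the real or imaginary part of the resulting solution of Eq. (1) fails to reach consensus.

*Checking (D\*).* Each $\lambda\ne0$ determines its $\mu=\lambda^2/(1+\gamma\lambda)$, which is simple. Hence $p_\lambda\le6$. Lemma 1 gives $\operatorname{Re}\lambda<-1/\gamma$, and $|\mu|\le2$ bounds $|\lambda|$ in terms of $\gamma$. Therefore $\omega r_*(\omega)\le C_\gamma$ for all $\omega>0$, where $C_\gamma$ does not depend on $h$, $n$ or $\varepsilon$. Choosing $\tau_0=h<1/\big((1+\gamma)C_\gamma\big)$ at the outset gives (D\*). ∎

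## SUMMARY AND CONCLUSIONS

The criterion of Nair and Subbarao is true as stated and follows from Lemma 1, but it admits only zero delay. Omitting the zero eigenvalue makes it false in general, even for strongly connected topologies. Under the same gain condition, one energy inequality gives a positive delay bound for every strongly connected topology, and recovers the intended formula when the Laplacian is also normal. A positive bound holds for formations with followers when one delay between roots is bounded away from zero.
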